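\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle_s}
\newcommand{\prob}[1]{{\rm Prob}\left(#1\right)}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The Inverse Gamma Polymer and Benford's Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{60F05, 11K06 (primary), 60K35, 60E10, 34M55 (secondary)}
\keywords{Benford's Law, inverse gamma distribution, log-gamma polymer, Tracy--Widom distribution, loop equations}

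\begin{document}

\begin{abstract}
Products of independent random variables typically approach Benford's Law exponentially fast, while sums typically do not approach it at all. We determine what happens for a sum of overlapping products. Place independent inverse gamma variables with fixed parameters $\alpha,\beta>0$ on an $n\times n$ grid, multiply them along each up-right path between opposite corners, and add the products. The result is the partition function of the log-gamma polymer. We prove that, in each fixed base $B$, the total variation distance of its significand from Benford's Law is asymptotic to an explicit constant times $n^{11/48}e^{-\kappa\sqrt n}$, where $\kappa=\frac43\zeta(3,\alpha/2)^{1/2}(2\pi/\log B)^{3/2}$. We also find the shape and phase of the deviation. The proof evaluates the characteristic function of the free energy at a fixed frequency, where it is smaller than every power of $n$.
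\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

\subsection{Motivation}

Fix an integer base $B\ge2$. The \emph{significand} of $x>0$ is the number $S_B(x)\in[1,B)$ that differs from $x$ by a factor which is an integer power of $B$. It records the digits of $x$ and forgets its order of magnitude.

\begin{defn}[Benford's Law]
A positive random variable $X$ is Benford in base $B$ if $\prob{S_B(X)\le s}=\log_Bs$ whenever $1\le s<B$. Equivalently (see \cite{Di}), $\log_BX \bmod 1$ is uniform on $[0,1]$.
\end{defn}

Digit tests treat a departure from this law as a warning sign, so one needs to know which mechanisms produce the law and how large a departure they leave. Prompted by fabricated protein structures, Durst, Huynh, Lott, Miller, Palsson, Touw and Vriend \cite{InvGamma} studied one inverse gamma variable, following work on the Weibull distribution \cite{CLM}. They expanded the deviation in a Fourier series. Their plots show that it grows with the shape parameter $\alpha$ and that its size depends little on the scale parameter $\beta$.

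The usual explanation of Benford's Law involves many variables. A product of independent, identically distributed factors with a smooth density converges to the law exponentially fast, because the Fourier coefficients multiply (see \cite{MN}). A sum of such variables, if they are positive with finite mean, concentrates near its mean and does not converge to the law. Many quantities are built with both operations. When something is passed through a network and multiplied by a random factor at each node, the amount that arrives is a sum of products, one for each route, and the routes overlap. The Fourier coefficients then no longer factor.

Earlier work on dependent variables includes that of Becker et al.\ \cite{Be}, who treat the individual terms in the expansion of a determinant, but not their sum. Bradinoff and Duits \cite{BD} prove Benford's Law for the characteristic polynomial of the circular $\beta$-ensemble, which is equal in law to a product of independent variables. In this paper we find the exact asymptotic deviation from Benford's Law for the sum over all routes across a square grid with inverse gamma factors.

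\subsection{Results}

Let $X_{ij}$, for $1\le i,j\le n$, be independent with density $\beta^\alpha x^{-\alpha-1}e^{-\beta/x}/\Gamma(\alpha)$ on $(0,\infty)$. Set
\begin{equation}\label{eq:Z}
Z_n\ :=\ \sum_{\pi}\ \prod_{(i,j)\in\pi}X_{ij},
\end{equation}
where $\pi$ runs over the up-right lattice paths from $(1,1)$ to $(n,n)$. Let $F_{B,n}$ be the cumulative distribution function of $\log_BZ_n\bmod1$. The case $n=1$ is the subject of \cite{InvGamma}. With $\psi$ the digamma function and $\zeta(p,a)=\sum_{l\ge0}(l+a)^{-p}$, put
\begin{equation}
a=\frac\alpha2,\qquad \mu=-2\psi(a),\qquad \lambda=\big(2\zeta(3,a)n\big)^{1/3},\qquad \gamma=\frac{\zeta(5,a)}{\zeta(3,a)}-\frac{\pi^2}6 .
\end{equation}
Also put $\tau=2\pi/\log B$ and $C_0=2^{5/12}\sqrt\pi\,e^{\zeta'(-1)}$, where $\zeta$ with one argument is the Riemann zeta function.

\begin{thm}\label{thm:benford}
Fix $\alpha,\beta>0$ and $B\ge2$. Define
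\begin{align}
\kappa\ &=\ \tfrac43\,\zeta(3,a)^{1/2}\,\tau^{3/2},\\
\Delta_n\ &=\ C_0\,e^{\gamma\tau^2}\sqrt{\frac{\sinh\pi\tau}{\pi\tau}}\ \big(2\zeta(3,a)\tau^3n\big)^{11/48}\,e^{-\kappa\sqrt n},\\
\Theta_n\ &=\ \tau\big(\mu n+(2n-1)\log\beta\big)-\kappa\sqrt n-\frac{11\pi}{32}+\arg\Gamma(1+i\tau).
\end{align}
Then as $n\to\infty$, uniformly for $z\in[0,1]$,
\begin{equation}\label{eq:main}
F_{B,n}'(z)\ =\ 1+2\Delta_n\cos(2\pi z-\Theta_n)+o(\Delta_n).
\end{equation}
In particular, the total variation distance of $S_B(Z_n)$ from Benford's Law is asymptotic to $2\Delta_n/\pi$, and
\begin{equation}\label{eq:kolmogorov}
\max_{z\in[0,1]}|F_{B,n}(z)-z|\ \sim\ \frac{1+|\sin\Theta_n|}{\pi}\,\Delta_n .
\end{equation}
\end{thm}

The main step is the evaluation of the Fourier coefficients. Powers are taken on the principal branch.

\begin{thm}\label{thm:moments}
Fix $\alpha,\beta,t>0$. As $n\to\infty$,
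\begin{equation}
\E Z_n^{it}\ \sim\ \frac{C_0\,e^{\gamma t^2}}{\Gamma(1-it)}\ \beta^{(2n-1)it}e^{i\mu nt}\,(-i\lambda t)^{11/16}\exp\Big(\frac43(-i\lambda t)^{3/2}\Big).
\end{equation}
\end{thm}

The variable $Z_n$ is the partition function of Sepp\"al\"ainen's log-gamma polymer \cite{Se}. For $\beta=1$, the variable $(\log Z_n-\mu n)/\lambda$ converges in law to the GUE Tracy--Widom distribution. Starting from the formulas of \cite{COSZ}, this was proved for small $\alpha$ in \cite{BCR}, for all $\alpha$ in \cite{KQ}, and for rectangles in \cite{BCD}. These limit theorems describe $\E Z_n^{it}$ for $t$ of order $n^{-1/3}$, whereas digits depend on $t$ of order one. To reach the size $e^{-\kappa\sqrt n}$, an approximation to the distribution function with a polynomially small error is not enough. We know of no earlier asymptotic formula for $\E Z_n^{it}$ at fixed $t\neq0$.

We expand a smoothed distribution function of $\log Z_n$ around the Tracy--Widom distribution, and keep so many terms that the remainder is far below $e^{-\kappa\sqrt n}$. We bound all these terms at once by a recursion. We then compute their Fourier transforms on a contour through a complex saddle point. The substantial results that we quote are a determinant formula of Imamura, Mucciconi and Sasamoto (Theorem \ref{thm:IMS}) and the classical facts about the Tracy--Widom distribution listed in Section \ref{sec:TW}.

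Section \ref{sec:series} constructs the series, Section \ref{sec:trunc} bounds its truncation error, and Section \ref{sec:terms} bounds its terms. The two theorems are proved in Section \ref{sec:fourier}, and Section \ref{sec:analysis} discusses the dependence on the parameters. Appendix \ref{app:general} shows that convergence to Benford's Law, with a much weaker bound, holds whenever the logarithm of the weights has finite Fisher information.

Throughout, $C$ and $c$ are positive constants that may change from line to line. They may depend on $\alpha$, and in Section \ref{sec:fourier} on the fixed frequency, but never on $n$, $s$ or a summation index. We always take $n$ sufficiently large.

\section{Series representations}\label{sec:series}

\subsection{The series for $F_{B,n}'(z)$}

We begin by reducing the problem to imaginary moments with $\beta=1$.

\begin{lem}\label{lem:basic}
The quantity $\beta^{-(2n-1)it}\,\E Z_n^{it}$ does not depend on $\beta$, and $|\E Z_n^{it}|\le|\Gamma(\alpha+it)|/\Gamma(\alpha)$ for real $t$. Moreover
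\begin{equation}\label{eq:fourier}
F_{B,n}'(z)\ =\ 1+2\sum_{k\ge1}\Re\big(e^{-2\pi ikz}\,\E Z_n^{ik\tau}\big).
\end{equation}
\end{lem}

\begin{proof}
Every path has $2n-1$ sites and $\beta$ is a scale parameter, which gives the first claim. The variable $Z_n$ is $X_{11}$ times an independent variable, and $\E X_{11}^{it}=\beta^{it}\Gamma(\alpha-it)/\Gamma(\alpha)$, which gives the second. Hence the Fourier coefficients $\E Z_n^{ik\tau}$ of $\log_BZ_n\bmod 1$ are absolutely summable, and \eqref{eq:fourier} is Fourier inversion.
\end{proof}

For $n=1$, \eqref{eq:fourier} is the series of \cite{InvGamma}. From now on $\beta=1$ and $\eps:=1/\lambda$. We study the increasing function
\begin{equation}
Q_n(s)\ :=\ \E\exp\big(-Z_ne^{-\mu n-\lambda s}\big),\qquad s\in\R .
\end{equation}

\subsection{The series for $Q_n(s)$}

Let $G(z)=\Gamma(a-z)/\Gamma(a+z)$. Contours in the right half-plane are oriented upwards. We use the following formula from \cite[Section 5]{IMS}. Earlier versions with other contours are \cite[Corollary 1.8]{BCR} and \cite[Theorem 2.12]{BCD}.

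\begin{thm}[Imamura--Mucciconi--Sasamoto]\label{thm:IMS}
Let $0<d<\min(a,1/2)$. For all large $n$ and all $y\in\R$, we have $\E\exp(-e^{-y}Z_n)=\det(I-\mathbf K)_{L^2(y,\infty)}$, where
\[
\mathbf K(x,x')\ =\ \int_{d+i\R}\int_{d+i\R}\frac{\pi}{\sin\pi(w+v)}\,G(w)^nG(v)^n\,e^{-xv-x'w}\,\frac{dw}{2\pi i}\frac{dv}{2\pi i}.
\]
\end{thm}

Let $\cC$ be a contour in $\{\Re z\ge1\}$, let $g$ be integrable on $\cC$, and let $K(w+v)$ be bounded for $w,v\in\cC$. Define
\begin{equation}\label{eq:D}
D(\cC,g,K):=\sum_{k\ge0}\frac{(-1)^k}{k!^2}\int_{\cC^{2k}}\det\big[K(w_i+v_j)\big]\det\Big[\frac1{w_i+v_j}\Big]\prod_{l=1}^kg(w_l)g(v_l)\frac{dw_l}{2\pi i}\frac{dv_l}{2\pi i},
\end{equation}
where the determinants are $k\times k$. By Hadamard's inequality their product is at most $C^kk^k$, so the series converges absolutely. For a complex parameter $\xi$ put $K_\xi(z)=\pi\xi/\sin(\pi\xi z)$, with $K_0(z)=1/z$. For $|\xi z|<a$ put
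\begin{equation}
g_\xi(z)\ =\ \exp\Big(\frac{z^3}3-sz+\sum_{p\ge5\text{ odd}}a_p\,\xi^{p-3}z^p\Big),\qquad a_p=\frac{\zeta(p,a)}{p\,\zeta(3,a)}.
\end{equation}
The Taylor series of $\log\Gamma$ at $a$ shows that $g_\eps(z)=(G(\eps z)e^{-\mu\eps z})^ne^{-sz}$, and this extends $g_\eps$ to the strip $0<\Re z<a\lambda$. In Theorem \ref{thm:IMS} take $y=\mu n+\lambda s$, expand the determinant, and apply Andr\'eief's identity. Since $\int_y^\infty e^{-x(w+v)}dx=e^{-y(w+v)}/(w+v)$, rescaling $w$ and $v$ by $\eps$ gives
\begin{equation}\label{eq:QD}
Q_n(s)\ =\ D(\lambda d+i\R,\ g_\eps,\ K_\eps).
\end{equation}

We now expand in $\xi$. In the $k$th term of \eqref{eq:D}, let $(z_1,\dots,z_{2k})=(w_1,\dots,w_k,-v_1,\dots,-v_k)$. Let $e_i=1$ for $i\le k$ and $e_i=-1$ for $i>k$, and set
\[
m_p\ :=\ \sum_ie_iz_i^p,\qquad\text{so that } m_0=0 .
\]

\begin{defn}
For a polynomial $P$ in $m_1,m_2,\dots$, let $\br P$ be the series $D(\cC,g_0,K_0)$ with $P$ inserted in each integrand. Here $\cC$ is a line $x+i\R$ or a wedge $x+e^{\pm i\pi/3}\R_+$, with $x\ge1$.
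\end{defn}

Since $|m_p|\le\prod_i(1+|z_i|)^p$, Hadamard's inequality again gives absolute convergence. Thus $\br P$ is entire in $s$, and by Cauchy's theorem it does not depend on the choice of $\cC$. Let $F$ be the GUE Tracy--Widom distribution function \cite{TW}. Thus $F(s)=\det(I-\mathbf A_s^2)$, where $\mathbf A_s$ acts on $L^2(0,\infty)$ with kernel $\operatorname{Ai}(x+x'+s)=\int_\cC g_0(z)e^{-(x+x')z}\frac{dz}{2\pi i}$. The computation that gave \eqref{eq:QD} shows that $\br1=F(s)$. Differentiating,
\begin{equation}\label{eq:m1}
\br{m_1^l}\ =\ (-1)^lF^{(l)}(s).
\end{equation}

Cauchy's determinant formula and its trigonometric version give, for small $\xi$,
\[
\det\big[K_\xi(w_i+v_j)\big]\ =\ \det\Big[\frac1{w_i+v_j}\Big]\exp\Big(-\frac12\sum_{i,j}e_ie_j\,\ell\big(\xi(z_i-z_j)\big)\Big),
\]
where $\ell(u)=\log(\pi u/\sin\pi u)=\sum_{l\ge1}\zeta(2l)u^{2l}/l$. Hence the integrand of $D(\cC,g_\xi,K_\xi)$ is that of $D(\cC,g_0,K_0)$ multiplied by $e^{\Phi(\xi)}$, where
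\begin{equation}\label{eq:Phi}
\Phi(\xi)\ =\sum_{p\ge5\text{ odd}}a_p\,\xi^{p-3}m_p\ +\sum_{\substack{p,q\ge1\\p+q\text{ even}}}(-1)^{q+1}\frac{\zeta(p+q)}{p+q}\binom{p+q}p\xi^{p+q}m_pm_q .
\end{equation}
Define polynomials $H_j$ in the $m_p$ by $e^{\Phi(\xi)}=\sum_jH_j\xi^j$. Then $H_0=1$, $H_2=a_5m_5+\frac{\pi^2}6m_1^2$, and $H_j=0$ for odd $j$. Our approximation to $Q_n$ is the entire function
\begin{equation}\label{eq:Qtilde}
\widetilde Q_n(s)\ :=\ \sum_{j=0}^J\eps^j\br{H_j},\qquad J:=\lfloor\lambda^{7/4}\rfloor .
\end{equation}

Its terms are governed by the following recursion. Identities of this kind are known as loop equations or Virasoro constraints; see \cite{ASvM} for their use with Fredholm determinants.

\begin{lem}\label{lem:loop}
For every polynomial $P$ and every $p\ge0$,
\begin{equation}\label{eq:loop}
\br{m_{p+2}P}\ =\ s\br{m_pP}-\sum_{q=1}^{p-2}\br{m_qm_{p-1-q}P}-\sum_{q\ge1}q\,\Big\langle m_{p+q-1}\frac{\partial P}{\partial m_q}\Big\rangle_s .
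\end{equation}
\end{lem}

\begin{proof}
By Cauchy's formula the $k$th integrand of $\br1$ is $U=\prod_{i<j}(z_i-z_j)^{2e_ie_j}e^{m_3/3-sm_1}$. The integral of $\sum_i\partial_{z_i}(z_i^pPU)$ vanishes. Differentiating $z_i^p$ and the product over pairs multiplies $PU$ by
\[
p\sum_iz_i^{p-1}+\sum_{i\ne j}e_ie_j\frac{z_i^p-z_j^p}{z_i-z_j}\ =\ \sum_{q=0}^{p-1}m_qm_{p-1-q}.
\]
The other derivatives are computed from $\sum_iz_i^p\partial_{z_i}m_q=q\,m_{p+q-1}$. Now sum over $k$ and use $m_0=0$.
\end{proof}

By \eqref{eq:m1} and \eqref{eq:loop}, each $\br{H_j}$ is a combination of derivatives of $F$ with polynomial coefficients. Bornemann \cite{Bo1,Bo2} found this form for finite-size corrections in random permutations and random matrices. Here the number of terms grows with $n$, so we need bounds that are uniform in $j$.

\section{Bounding the truncation error}\label{sec:trunc}

We first need a better bound on \eqref{eq:D} than Hadamard's. It comes from approximating the Cauchy kernel by kernels of low rank with the help of rational functions, a standard device in numerical analysis (see \cite{BT}).

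\begin{lem}\label{lem:det}
Suppose $|K(w+v)|\le1$ for $w,v\in\cC$. Let $\Re\nu>0$, $\varphi(z)=(z-\nu)/(z+\nu)$ and $I_j=\int_\cC|g||\varphi|^{2j}|dz|$. Then for every $j\ge0$,
\begin{equation}\label{eq:detbounds}
|D(\cC,g,K)|\le e^{I_0I_j}(1+I_0^2)^j,\qquad |D(\cC,g,K_0)|\le e^{I_j^2}\prod_{l=0}^{j-1}(1+I_l^2).
\end{equation}
\end{lem}

\begin{proof}
On $L^2(\cC,|g||dz|)$ let $\widetilde Af(w)=\int_\cC K(w+v)f(v)g(v)\frac{dv}{2\pi i}$. Let $A_j$ be the same operator with $\varphi(w)^j\varphi(v)^j/(w+v)$ in place of $K(w+v)$. Their Hilbert--Schmidt norms are at most $I_0$ and $I_j$, and $D=\det(I-\widetilde AA_0)$ by Andr\'eief's identity. Since
\[
\frac{1-\varphi(w)^j\varphi(v)^j}{w+v}\ =\ \frac{2\nu}{(w+\nu)(v+\nu)}\sum_{l=0}^{j-1}\varphi(w)^l\varphi(v)^l,
\]
the operator $A_0-A_j$ has rank at most $j$. So the singular values of $\widetilde AA_0$ after the first $j$ have sum at most $I_0I_j$, and each of the first $j$ is at most $I_0^2$. This gives the first bound.

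In the same way, the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $A_0$ satisfy $\sum_{i>l}\sigma_i^2\le I_l^2$ for every $l$. Weyl's inequality gives $|\det(I-A_0^2)|\le\prod_i(1+\sigma_i^2)$, and the second bound follows.
\end{proof}

\begin{thm}\label{thm:trunc}
Let $s_*=\lambda^{5/9}$ and $s_+=\max(s,0)$. For all large $n$ and all real $s\ge-s_*$,
\begin{equation}
|Q_n(s)-\widetilde Q_n(s)|\ \le\ e^{-J-s_+}.
\end{equation}
\end{thm}

\begin{proof}
Put $x_0=s_*^{1/2}$ and $N=x_0^3$. Note that $N^2=\lambda^{5/3}=o(J)$ and $J=o(n)$. Let $\cV$ be the wedge $x_0+e^{\pm i\pi/3}\R_+$, and let $\cV_R=\cV\cap\{|z|\le R\}$. On $\cV$ we have $|z|\ge x_0$, $\Re z\ge|z|/2$, and
\[
\Re\frac{z^3}3\le CN-\frac{|z|^3}4,\qquad -s\Re z\le-s_++s_*|z|\le-s_++CN+\frac{|z|^3}{24}.
\]
Fix $0<\delta<\min(a,1/4)$ with $\sum_pa_p\delta^{p-3}\le1/12$. Then there is a constant $C_1>0$ such that
\begin{equation}\label{eq:gbound}
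|g_\xi(z)|\ \le\ e^{C_1N-|z|^3/8-s_+}\qquad(z\in\cV_R,\ |\xi|\le\delta/R).
\end{equation}
In this range $|K_\xi(w+v)|\le1$ for $w,v\in\cV_R$, because $|u/\sin u|\le\pi/2$ for complex $|u|\le\pi/2$. Hence $D_R(\xi):=D(\cV_R,g_\xi,K_\xi)$ is analytic for $|\xi|\le\delta/R$.

\medskip\noindent\emph{Step 1: removing part of a contour.}
Let $\cC=\cC_1\cup\cC_2$ and $|K|\le1$. Suppose that $\cC_1\subset\cV$, that $|g(z)|\le e^{C_1N-|z|^3/8}$ on $\cC_1$, and that $\eta:=\int_{\cC_2}|g||dz|\le e^{-C_1N}$. We claim that
\begin{equation}\label{eq:remove}
|D(\cC,g,K)|\le e^{CN^2},\qquad|D(\cC,g,K)-D(\cC_1,g,K)|\le\eta\,e^{CN^2}.
\end{equation}
Use Lemma \ref{lem:det} with $\nu=x_0$. Then $|\varphi|\le1$ on $\cC$, and on $\cV$
\[
|\varphi(z)|^2\ =\ 1-\frac{4x_0\Re z}{|z+x_0|^2}\ \le\ e^{-x_0/(2|z|)}.
\]
Choose a constant $L$ with $u^3/16+L/(2u)\ge2C_1$ for all $u>0$, and take $j=\lceil LN\rceil$. Putting $u=|z|/x_0$, we get $|g||\varphi|^{2j}\le e^{-C_1N-|z|^3/16}$ on $\cC_1$. Thus $I_j\le Ce^{-C_1N}$, while $I_0\le Ce^{C_1N}$. This proves the first bound. That bound still applies if $g$ is multiplied on $\cC_2$ by a complex number of modulus at most $e^{-C_1N}/\eta$, and $D$ is entire in this number. Schwarz's lemma gives the second bound.

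By \eqref{eq:gbound} we may also multiply all of $g_\xi$ by a number of modulus at most $e^{s_+}$. The same argument then gives
\begin{equation}\label{eq:Dminus1}
|D_R(\xi)-1|\ \le\ e^{CN^2-s_+}\qquad(|\xi|\le\delta/R).
\end{equation}

\medskip\noindent\emph{Step 2: localizing the exact formula.}
Let $R_0=\delta\lambda/4$, and take $d=\delta/4$ in \eqref{eq:QD}. Let $\cC_2$ consist of the two vertical rays that leave the endpoints of $\cV_{R_0}$ away from the real axis. On these rays $\eps\Re z\in[\delta/8,\delta/4]$. For $x$ in this interval Stirling's formula gives $|G(x+iy)|\le C(1+|y|)^{-\delta/4}$. We may therefore deform the line in each term of \eqref{eq:QD} to $\cV_{R_0}\cup\cC_2$. The deformation stays in $1\le\Re z\le\lambda d$, where it meets no poles and $|K_\eps(w+v)|\le\pi/(2\Re(w+v))\le1$.

By \eqref{eq:gbound} with $s=0$, we have $|G(\eps z)e^{-\mu\eps z}|\le e^{-c}$ at the endpoints of $\cV_{R_0}$. This bound holds on all of $\cC_2$, because
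\[
|G(x+iy)|^2\ =\ G(x)^2\prod_{l\ge0}\frac{1+y^2/(a+l+x)^2}{1+y^2/(a+l-x)^2}
\]
decreases in $|y|$. Use it for all but a fixed number of the $n$ factors in $g_\eps$, and use Stirling's bound for the rest. This gives $\int_{\cC_2}|g_\eps||dz|\le C\lambda e^{-cn+s_*R_0-s_+}$. Since $s_*R_0=o(n)$, \eqref{eq:remove} yields
\begin{equation}\label{eq:err1}
|Q_n(s)-D_{R_0}(\eps)|\ \le\ e^{-cn-s_+}.
\end{equation}

\medskip\noindent\emph{Step 3: expanding in $\xi$.}
Write $D_R(\xi)=\sum_jd_j(R)\xi^j$. Since $\eps=\frac14\delta/R_0$, Cauchy's estimate and \eqref{eq:Dminus1} give
\begin{equation}\label{eq:err2}
\Big|D_{R_0}(\eps)-\sum_{j\le J}d_j(R_0)\eps^j\Big|\ \le\ 4^{-J}e^{CN^2-s_+}.
\end{equation}
The coefficient $d_j(R)$ is the series $\br{H_j}$ with all integrals restricted to $\cV_R$. By dominated convergence it tends to $\br{H_j}$ as $R\to\infty$. Let $R_l=2^lR_0$. By \eqref{eq:gbound} and \eqref{eq:remove},
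\[
|D_{R_{l+1}}(\xi)-D_{R_l}(\xi)|\ \le\ e^{-c8^ln-s_+}\qquad(|\xi|\le\delta/R_{l+1}).
\]
Apply Cauchy's estimate on these discs, note that $\eps R_{l+1}/\delta\le2^l$, and sum over $l$. As $J=o(n)$,
\begin{equation}\label{eq:err3}
\sum_{j\le J}\eps^j\big|\br{H_j}-d_j(R_0)\big|\ \le\ (J+1)\sum_{l\ge0}2^{lJ}e^{-c8^ln-s_+}\ \le\ e^{-cn-s_+}.
\end{equation}
The theorem follows from \eqref{eq:err1}, \eqref{eq:err2} and \eqref{eq:err3}, since $N^2=o(J)$.
\end{proof}

\section{Bounding the terms of the series}\label{sec:terms}

\subsection{The Tracy--Widom distribution in the complex plane}\label{sec:TW}

We use three known facts.
\begin{enumerate}
\item[(F1)] We have $(\log F)''=-\mathsf q^2$, where $\mathsf q$ is the Hastings--McLeod solution of $\mathsf q''=s\mathsf q+2\mathsf q^3$ \cite{TW}.
\item[(F2)] For each $\theta<\pi/3$, we have $\mathsf q(s)=\sqrt{-s/2}\,(1+O(|s|^{-3/2}))$ as $s\to\infty$ in $|\arg(-s)|\le\theta$. See \cite[Theorem 11.7]{FIKN}, restated in \cite[Proposition 3.2]{HXZ}.
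\item[(F3)] As $s\to-\infty$ on the real axis, $F(s)\sim c_0(-s)^{-1/8}e^{s^3/12}$ with $c_0=2^{1/24}e^{\zeta'(-1)}$ \cite{DIK,BBD}.
\end{enumerate}

\begin{lem}\label{lem:left}
Fix $\theta<\pi/3$ and $l\ge0$. As $s\to\infty$ in $|\arg(-s)|\le\theta$,
\[
F(s)\sim c_0(-s)^{-1/8}e^{s^3/12},\qquad F^{(l)}(s)\sim(s^2/4)^lF(s).
\]
\end{lem}

\begin{proof}
Zeros of $F$ are poles of $\mathsf q$, so there are none in the sector for large $|s|$. By (F2) in a slightly wider sector and Cauchy's estimate, $\mathsf q''/\mathsf q=-1/(4s^2)+O(|s|^{-7/2})$. The differential equation then gives $(\log F)''=s/2+1/(8s^2)+O(|s|^{-7/2})$. Integrate twice and use (F3) to identify the constants. This proves the first statement. Differentiating it, again by Cauchy's estimate, proves the second.
\end{proof}

Our contour will have to cross the sector $\pi/3<\arg s<2\pi/3$, where $F$ has zeros. There an upper bound suffices, provided that its constant is small enough.

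\begin{lem}\label{lem:middle}
The function $F$ satisfies $|F(s)|\le Ce^{C|s|^3}$ on $\C$ and is bounded on $|\arg s|\le\pi/3$. If $0<\theta_1<\theta_2<3\pi/4$, there is $\eta>0$ such that
\begin{equation}\label{eq:middle}
|F(s)|\ \le\ Ce^{(1/6-\eta)(\Im s)^3}\qquad(\theta_1\le\arg s\le\theta_2).
\end{equation}
\end{lem}

\begin{proof}
We may assume that $|s|$ is large. On the line $z=x+iy$, with $x\ge1$ fixed,
\[
|g_0(z)|=e^{Y-x(y-y_0)^2},\qquad y_0=\frac{\Im s}{2x},\qquad Y=\frac{x^3}3-x\Re s+\frac{(\Im s)^2}{4x}.
\]
In Lemma \ref{lem:det} take $\nu=x+iy_0$. Then $|\varphi(z)|\le|y-y_0|/(2x)$, so
\begin{equation}\label{eq:Ij}
I_l\ \le\ e^Y\frac{\Gamma(l+1/2)}{(4x^3)^l\sqrt x}\ \le\ 2e^Y\frac{l!}{(4x^3)^l}.
\end{equation}
We apply the second bound in \eqref{eq:detbounds} with three choices of $x$.

First take $x=|s|^{1/2}$ and $j=\lceil4x^3\rceil$. Then $Y\le2x^3$, so $I_j\le1$ and $I_l\le2e^{2x^3}$ for $l<j$. Hence $|F(s)|\le e^{C|s|^3}$.

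Next let $|\arg s|\le\pi/3$, and take $x=\Re\sqrt s$ and $j=0$. Then $Y=-\frac23\Re s^{3/2}\le0$, so $|F(s)|\le e^4$.

Finally let $s=ir$ with $r>0$, take $x=\sqrt{r/2}$, and write $N=r^{3/2}$. Then $Y=\sqrt2N/3$ and $4x^3=\sqrt2N$. For $l\le N$, \eqref{eq:Ij} and Stirling's formula give
\[
\log I_l\le Nf(l/N)+O(\log N),\qquad f(u)=\frac{\sqrt2}3+u\log\frac u{e\sqrt2}.
\]
Since $6\sqrt2>e^2$, we have $f(1/6)<\sqrt2/3-1/2<0$. By convexity $f(u)\le\frac{\sqrt2}3(1-6u)$ on $[0,1/6]$. With $j=\lceil N/6\rceil$ we obtain
\begin{equation}\label{eq:imag}
\log|F(ir)|\ \le\ 2N^2\int_0^{1/6}\frac{\sqrt2}3(1-6u)\,du+o(N^2)\ =\ \Big(\frac{\sqrt2}{18}+o(1)\Big)r^3\ \le\ \frac{r^3}{12}.
\end{equation}

Now let $h(u)=\limsup_{r\to\infty}r^{-3}\log|F(ru)|$ be the indicator of $F$, a homogeneous function of degree three. We use its standard properties \cite[Lecture 8]{Le}. It is continuous, and $\log|F(s)|\le h(s)+o(|s|^3)$ uniformly in $\arg s$. Also, if $A\in\C$ and $h(u)\le\Re(Au^3)$ on both sides of a sector of opening less than $\pi/3$, then the same holds inside the sector.

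We have shown that $h\le0$ for $0\le\arg u\le\pi/3$ and that $h(i)\le1/12$. By Lemma \ref{lem:left} and continuity, $12h(u)=\Re u^3$ for $2\pi/3\le\arg u\le\pi$. It follows that $12h(u)\le-\Im u^3$ for $\pi/3\le\arg u\le\pi/2$, and $12h(u)\le\Re u^3-\Im u^3$ for $\pi/2\le\arg u\le2\pi/3$. Thus
\[
12\,h(x+i)\ \le\ \begin{cases}x^3-3x,&-1<x\le-1/\sqrt3,\\ x^3-3x+1-3x^2,&-1/\sqrt3\le x\le0,\\ \max(1-3x^2,0),&x\ge0.\end{cases}
\]
The first line is less than $2$, the second is at most $7/4$, and the third is at most $1$. So $h(x+i)<1/6$ for all $x>-1$, and \eqref{eq:middle} follows by compactness.
\end{proof}

For $\Im s\ge0$ and $|s|\ge1$, define
\begin{equation}\label{eq:M}
M(s)\ :=\ C_2\cdot\begin{cases}|s|^{-1/8}e^{\Re s^3/12},&7\pi/10\le\arg s\le\pi,\\ e^{(1/6-\eta)(\Im s)^3},&\pi/4<\arg s<7\pi/10,\\ 1,&0\le\arg s\le\pi/4.\end{cases}
\end{equation}
By the last two lemmas we can fix $C_2$ large and $\eta>0$ small so that each of the three expressions bounds $|F(s)|$, for $|s|\ge1/2$, on a sector slightly wider than its own.

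\begin{lem}\label{lem:deriv}
For $\Im s\ge0$, $|s|\ge1$ and $l\ge0$, we have $|F^{(l)}(s)|\le M(s)\,C^l(|s|^2+l^{2/3})^l$.
\end{lem}

\begin{proof}
We claim that $|F(s+u)|\le M(s)\exp(C|s|^2|u|+C|u|^3)$ for all $u\in\C$. For $|u|\le c|s|$ this holds because the logarithm of each expression in \eqref{eq:M} has gradient $O(|s|^2)$. For $|u|>c|s|$ it follows from $|F(s+u)|\le Ce^{C|u|^3}$ and $M(s)\ge e^{-|s|^3}$. For $l\ge1$, apply Cauchy's estimate on the circle $|u|=l/(|s|^2+l^{2/3})$, where $|s|^2|u|\le l$ and $|u|^3\le l$.
\end{proof}

\subsection{The higher terms}

Give the monomial $m_{p_1}\cdots m_{p_k}$ the \emph{weight} $\sum p_i$ and the \emph{degree} $\sum(p_i+3)$. If $P$ is a monomial, every monomial on the right of \eqref{eq:loop} has smaller weight than $m_{p+2}P$. This lets us transfer Lemma \ref{lem:deriv} to all monomials.

\begin{lem}\label{lem:majorant}
There are constants $L_1,L_2\ge1$ with the following property. For $W\ge1$, $\Im s\ge0$ and $|s|\ge1$, put
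\[
\rho=L_2\big(|s|^{1/2}+W^{1/6}\big),\qquad r=L_2\big(|s|^{1/2}+W^{1/3}\big),\qquad b_p=\frac{\rho^{p+3}}{L_1p^2}+r^p\quad(p\ge1).
\]
Then $|\br{m_{p_1}\cdots m_{p_k}}|\le M(s)\,b_{p_1}\cdots b_{p_k}$ for every monomial of weight at most $W$.
\end{lem}

\begin{proof}
We keep $W$ fixed and use induction on the weight. For a power of $m_1$ the claim follows from \eqref{eq:m1} and Lemma \ref{lem:deriv} once $L_2^4/L_1$ is large. Any other monomial has the form $m_{p+2}P$ with $0\le p\le W$. Put $b_0=0$. By \eqref{eq:loop} it suffices to show that
\begin{equation}\label{eq:needed}
|s|\,b_p+\sum_{q=1}^{p-2}b_qb_{p-1-q}+W\sup_{q\ge1}\frac{b_{p+q-1}}{b_q}\ \le\ b_{p+2}.
\end{equation}
We use $\rho\le r$, $|s|\le L_2^{-2}\rho^2$, $W\le L_2^{-6}\rho^6$ and $W\le L_2^{-3}r^3$.

The first term of \eqref{eq:needed} is at most $9|s|\rho^{-2}b_{p+2}\le9L_2^{-2}b_{p+2}$. For the second, note that $\sum_qq^{-2}(p-1-q)^{-2}\le C_3(p+2)^{-2}$ with an absolute constant $C_3$. Multiplying out therefore bounds it by
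\[
\frac{C_3\,\rho^{p+5}}{L_1^2(p+2)^2}+\frac{4r^{p+2}}{L_1}+Wr^{p-1}\ \le\ \Big(\frac{C_3+4}{L_1}+\frac1{L_2^3}\Big)b_{p+2}.
\]
If $p\ge1$, then $b_{q+1}\le rb_q$ shows that the third term is at most $Wr^{p-1}\le L_2^{-3}b_{p+2}$. If $p=0$, it is at most $4W/\rho\le16L_1L_2^{-6}b_2$. So \eqref{eq:needed} holds if we choose first $L_1$ and then $L_2$ large.
\end{proof}

\begin{thm}\label{thm:terms}
The terms of the series \eqref{eq:Qtilde} have the following properties.
\begin{enumerate}
\item For $j\ge1$, $\Im s\ge0$ and $|s|\ge1$,
\begin{equation}\label{eq:termbound}
|\br{H_j}|\ \le\ M(s)\Big[\Big(\frac{C|s|^2}{\sqrt j}\Big)^j+\big(Cj^{1/3}\big)^j\Big].
\end{equation}
\item For fixed $l\ge0$, as $s\to\infty$ in $7\pi/10\le\arg s\le\pi$,
\begin{equation}\label{eq:termlimit}
\frac{\br{H_{2l}}}{F(s)}\ =\ \frac1{l!}\Big(-\frac{\gamma s^4}{16}\Big)^l+o(|s|^{4l}).
\end{equation}
\end{enumerate}
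\end{thm}

\begin{proof}[Proof of part (1)]
The coefficient of $\xi^j$ in \eqref{eq:Phi} vanishes for $j<2$, and otherwise its monomials have weight at most $j+3\le3j$. So the monomials of $H_j$ have weight at most $W:=3j$. Let $\Phi^+$ be the series \eqref{eq:Phi} with the signs removed and each $m_p$ replaced by $b_p$. By Lemma \ref{lem:majorant},
\[
|\br{H_j}|\ \le\ M(s)\,\xi^{-j}e^{\Phi^+(\xi)}\qquad\text{for every }\xi>0 .
\]
The numerical coefficients in \eqref{eq:Phi} grow at most exponentially, and $b_{p+1}\le rb_p$. Hence for $\xi\le c/r$,
\[
\Phi^+(\xi)\ \le\ C\xi^2(b_5+b_1^2)\ \le\ C\xi^2\big(|s|^4+j^{5/3}\big).
\]
If $|s|^{1/2}>j^{1/3}$ then $|s|^{1/2}\le|s|^2j^{-1/2}$. Thus in all cases $r\le C(|s|^2j^{-1/2}+j^{1/3})$, and we may take $\xi=c/(|s|^2j^{-1/2}+j^{1/3})$. Then $\Phi^+(\xi)\le Cj$, which gives \eqref{eq:termbound}.
\end{proof}

\begin{proof}[Proof of part (2)]
Define $\bar m_0=0$, $\bar m_1=-s^2/4$ and $\bar m_{p+2}=s\bar m_p-\sum_{q=1}^{p-2}\bar m_q\bar m_{p-1-q}$. Then $\bar m_p=O(|s|^{(p+3)/2})$, and
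\[
\bar m_3=-\frac{s^3}4,\qquad \bar m_5=s\bar m_3-\bar m_1^2=-\frac{5s^4}{16}.
\]
We claim that every monomial $P$ satisfies $\br P/F(s)=P(\bar m)+o(|s|^{(\deg P)/2})$. For powers of $m_1$ this is Lemma \ref{lem:left}. If $s$ is given degree two, the first two groups of terms on the right of \eqref{eq:loop} have the same degree as the left side, and the last group has degree lower by six. The claim follows by induction on the weight.

The coefficient of $\xi^j$ in \eqref{eq:Phi} has degree $j+6\le4j$, with equality only for $j=2$. So $H_{2l}$ is $H_2^l/l!$, which has degree $8l$, plus terms of lower degree. Finally $H_2(\bar m)=(\pi^2/6-5a_5)s^4/16=-\gamma s^4/16$.
\end{proof}

\section{Evaluating the Fourier coefficients}\label{sec:fourier}

We first extend the truncation bound to the whole real line.

\begin{lem}\label{lem:L1}
We have $\int_\R|Q_n(s)-\widetilde Q_n(s)|\,ds\le\exp(-c\lambda^{5/3})$.
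\end{lem}

\begin{proof}
Theorem \ref{thm:trunc} covers $s\ge-s_*$, so let $s\le-s_*$. Since $\eps J^{1/3}\to0$, \eqref{eq:termbound} gives
\[
|\widetilde Q_n(s)|\ \le\ Ce^{-|s|^3/12}\Big(1+\sum_{j=1}^J\Big(\frac{C\eps s^2}{\sqrt j}\Big)^j\Big).
\]
The sum is at most $Ce^{C\eps^2s^4}$. This is at most $Ce^{|s|^3/24}$ for $|s|\le c_1\lambda$, if $c_1$ is a small constant. For $|s|>c_1\lambda$ the sum is at most $J|s|^{2J}\le e^{|s|^3/24}$, because $J\le C|s|^{7/4}$. Hence $|\widetilde Q_n(s)|\le Ce^{-|s|^3/24}$ for $s\le-s_*$. As $s_*^3=\lambda^{5/3}$, its integral is small enough.

By monotonicity and Theorem \ref{thm:trunc}, it follows that $Q_n(s)\le Q_n(-s_*)\le\exp(-c\lambda^{5/3})$ for $s\le-s_*$. Keeping one path in \eqref{eq:Z} gives $\E Z_n^{-1}\le\alpha^{2n-1}$. Since $e^{-x}\le1/x$, we also have $Q_n(s)\le e^{Cn+\lambda s}$. Use the first bound on $[-n,-s_*]$ and the second on $(-\infty,-n]$.
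\end{proof}

Let $\Lambda$ be the contour that runs along the line $\Im u=1$ from $-\infty+i$ to $1+i$, and then to infinity along the ray $\arg u=\pi/4$.

\begin{lem}\label{lem:contour}
Uniformly for $t>0$ and $R\ge1$,
\begin{equation}\label{eq:contour}
\Gamma(1-it)\,e^{-i\mu nt}\,\E Z_n^{it}\ =\ -i\lambda t\int_{R\Lambda}e^{i\lambda ts}\,\widetilde Q_n(s)\,ds+O\big(\lambda t\,e^{-c\lambda^{5/3}}\big).
\end{equation}
\end{lem}

\begin{proof}
Let $\omega=x-i\lambda t$ with $0<x<1$. Fubini's theorem and Euler's integral give
\[
\omega\int_\R e^{-\omega s}Q_n(s)\,ds\ =\ \Gamma(1+\eps\omega)\,\E\big(Z_ne^{-\mu n}\big)^{-\eps\omega}.
\]
Write $Q_n=\widetilde Q_n+(Q_n-\widetilde Q_n)$. By \eqref{eq:termbound}, $\widetilde Q_n$ grows at most polynomially in $0\le\arg s\le\pi/4$. It decays faster than exponentially as $\Re s\to-\infty$ with $0\le\Im s\le R$. So its integral can be moved to $R\Lambda$. Now let $x\to0$. The tail bounds in the proof of Lemma \ref{lem:L1} justify dominated convergence, and that lemma bounds the contribution of $Q_n-\widetilde Q_n$.
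\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:moments}]
By Lemma \ref{lem:basic} we may keep $\beta=1$. Fix $t$, and put $\omega=-i\lambda t$, $R=\sqrt{2\lambda t}$ and $s=Ru$. The function $-\omega s+s^3/12$ has a saddle point at
\[
s_0=-2\omega^{1/2}=Ru_0,\qquad u_0=-1+i\in\Lambda,
\]
and
\begin{equation}\label{eq:saddle}
-\omega s+\frac{s^3}{12}\ =\ \frac43\omega^{3/2}+\frac{s_0}4(s-s_0)^2+\frac{(s-s_0)^3}{12}.
\end{equation}

We first bound the integrand on $R\Lambda$. We have $|e^{-\omega s}|=e^{-R^3\Im u/2}$. In the three cases of \eqref{eq:M}, the coefficient of $R^3$ in the exponent of $|e^{-\omega s}|M(s)$ is, respectively,
\[
-\frac13-\frac{(\Re u+1)^2(2-\Re u)}{12},\qquad-\frac13-\eta,\qquad-\frac{\Im u}2 .
\]
Therefore, for all $u\in\Lambda$,
\begin{equation}\label{eq:descent}
|e^{-\omega s}|M(s)\ \le\ CR^{-1/8}\exp\Big(-\frac{R^3}3-cR^3\min\big(|u-u_0|^2,|u-u_0|\big)\Big).
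\end{equation}
The integral of the right side over $R\Lambda$ is $O(\Omega)$, where $\Omega:=R^{-5/8}e^{-R^3/3}$. This remains true if $c$ is halved. We use the other half of the decay to absorb a factor $|u|^{2j}$. For $|u|\le3$ this factor is at most $9^j$. For $|u|>3$ we have $|u-u_0|\ge|u|/2$ and $|u|^{2j}e^{-cR^3|u|/4}\le(Cj/R^3)^{2j}$. Since $\eps|s|^2=2t|u|^2$, \eqref{eq:termbound} gives for $j\ge1$
\[
\int_{R\Lambda}\big|e^{-\omega s}\eps^j\br{H_j}\big||ds|\ \le\ C\Omega\Big[\Big(\frac C{\sqrt j}\Big)^j+\Big(\frac{Cj^{3/2}}{\lambda^3}\Big)^j+\Big(\frac{Cj^{1/3}}\lambda\Big)^j\Big].
\]
As $J=o(\lambda^2)$, we conclude that
\begin{equation}\label{eq:dominated}
\int_{R\Lambda}\big|e^{-\omega s}\eps^j\br{H_j}\big||ds|\ \le\ C\,2^{-j}\,\Omega\qquad(0\le j\le J).
\end{equation}

Next fix $j=2l$. By \eqref{eq:descent}, the part of the contour with $|u-u_0|\ge1/4$ contributes $o(\Omega)$. On the rest, which lies in $7\pi/10\le\arg s\le\pi$, substitute $s=s_0+R^{-1/2}y$ with $y$ real. Then \eqref{eq:descent} provides a Gaussian majorant in $y$. We apply Lemma \ref{lem:left}, \eqref{eq:termlimit} and \eqref{eq:saddle}, and note that $\eps^2s_0^4/16=-t^2$. Dominated convergence gives
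\[
\int_{R\Lambda}e^{-\omega s}\eps^{2l}\br{H_{2l}}\,ds\ =\ c_0(-s_0)^{-1/8}\Big(\frac{4\pi}{-s_0}\Big)^{1/2}e^{\frac43\omega^{3/2}}\Big(\frac{(\gamma t^2)^l}{l!}+o(1)\Big).
\]
The factor in front has modulus a constant times $\Omega$. So \eqref{eq:dominated} allows us to sum over $l$, and
\[
\omega\int_{R\Lambda}e^{-\omega s}\,\widetilde Q_n(s)\,ds\ \sim\ 2^{3/8}\sqrt\pi\,c_0\ e^{\gamma t^2}\,\omega^{11/16}e^{\frac43\omega^{3/2}}.
\]
Here $2^{3/8}\sqrt\pi\,c_0=C_0$. The error in \eqref{eq:contour} is negligible, because $R^3=O(\lambda^{3/2})$ and $3/2<5/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:benford}]
We have $\frac43(-i\lambda\tau)^{3/2}=-(1+i)\kappa\sqrt n$ and $|\Gamma(1-i\tau)|^2=\pi\tau/\sinh\pi\tau$. So Theorem \ref{thm:moments} says that $\E Z_n^{i\tau}\sim\Delta_ne^{i\Theta_n}$. By \eqref{eq:fourier}, to prove \eqref{eq:main} it remains to show that
\begin{equation}\label{eq:harmonics}
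\sum_{k\ge2}|\E Z_n^{ik\tau}|\ =\ o(\Delta_n).
\end{equation}

Let $R$ and $\Omega$ be as in the previous proof with $t=\tau$, so that $\Delta_n$ is a constant times $\lambda\Omega$. For $2\le k\le\lambda^{8/5}$, apply \eqref{eq:contour} with $t=k\tau$ and this same $R$. On $R\Lambda$ we have $\Im s\ge R$, so $|e^{i\lambda k\tau s}|\le|e^{i\lambda\tau s}|e^{-(k-1)R^3/2}$. Also $1/|\Gamma(1-ik\tau)|\le e^{\pi k\tau/2}$. By \eqref{eq:dominated},
\[
|\E Z_n^{ik\tau}|\ \le\ Ck\lambda\,e^{\pi k\tau/2}\Big(\Omega\,e^{-(k-1)R^3/2}+e^{-c\lambda^{5/3}}\Big).
\]
The sum of these bounds is $o(\Delta_n)$, since $R\to\infty$ and $8/5<5/3$. By Lemma \ref{lem:basic} and Stirling's formula, the terms with $k>\lambda^{8/5}$ have sum at most $\exp(-c\lambda^{8/5})$. This is $o(\Delta_n)$, since $8/5>3/2$. This proves \eqref{eq:harmonics}.

The total variation distance is $\frac12\int_0^1|F_{B,n}'(z)-1|\,dz\sim2\Delta_n/\pi$. Integrating \eqref{eq:main} gives
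\begin{equation}\label{eq:cdf}
F_{B,n}(z)-z\ =\ \frac{\Delta_n}\pi\big(\sin(2\pi z-\Theta_n)+\sin\Theta_n+o(1)\big)
\end{equation}
uniformly in $z$, and \eqref{eq:kolmogorov} follows.
\end{proof}

\section{Values and analysis}\label{sec:analysis}

The two trends seen in the plots of \cite{InvGamma} for $n=1$ have exact counterparts for large $n$.

First, a larger $\alpha$ gives a worse fit. The rate $\kappa$ is strictly decreasing in $\alpha$. It is asymptotic to $\frac43(2\tau/\alpha)^{3/2}$ as $\alpha\to0$ and to $\frac{4\sqrt2}3\tau^{3/2}/\alpha$ as $\alpha\to\infty$. Some values in base $10$ are as follows.
\[
\begin{array}{c|ccccc}
\alpha&1&2&5&10&50\\\hline
\kappa&17.43&6.59&2.07&0.94&0.17
\end{array}
\]

Second, $\beta$ enters only through the phase $\Theta_n$. It therefore changes which digits are favored. By \eqref{eq:cdf}, the first digit of $Z_n$ equals $d$ with probability
\[
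\log_B\frac{d+1}d+\frac{\Delta_n}\pi\Big(\sin\big(\tau\log(d+1)-\Theta_n\big)-\sin\big(\tau\log d-\Theta_n\big)+o(1)\Big).
\]
By \eqref{eq:kolmogorov}, changing $\beta$ alters the maximal deviation by a factor of at most $2+o(1)$.

The exponent $\sqrt n$ can be compared with two simpler ones. The product along a single path has first Fourier coefficient of modulus $|\Gamma(\alpha+i\tau)/\Gamma(\alpha)|^{2n-1}$, which is exponentially small in $n$. A lognormal variable whose logarithm fluctuates on the same scale $n^{1/3}$ as $\log Z_n$ has a deviation of order $\exp(-cn^{2/3})$. The true deviation is much larger than both. It is set by the cubic lower tail of the Tracy--Widom distribution, continued to the ray $\arg s=3\pi/4$.

These statements concern a square grid with $\alpha$ and $B$ fixed. We have not made the $o(1)$ terms explicit, so the formulas should not be read as numerical bounds for small $n$.

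\appendix

\section{Convergence for other weights}\label{app:general}

The exact rate uses the inverse gamma distribution through Theorem \ref{thm:IMS}. Convergence alone holds much more generally. The argument below adapts the perturbation method that Chatterjee \cite{Ch} used to bound fluctuations from below.

\begin{thm}
In \eqref{eq:Z}, let the $X_{ij}$ be independent copies of a positive variable $X$. Suppose that $\log X$ has a density $f$ such that $\sqrt f$ is absolutely continuous and $\mathcal I:=4\int((\sqrt f)')^2<\infty$. Then for $n\ge2$, the total variation distance of $S_B(Z_n)$ from Benford's Law is at most $\frac18(\log B)\sqrt{\mathcal I/\log n}$.
\end{thm}

\begin{proof}
Let $h_n=\sum_{k\le n}1/k$ and $y\in\R$. For each $k\le n$, multiply the $k$ weights with $i+j=k+1$ by $e^{y/(kh_n)}$. Every path meets each of these diagonals once, so $Z_n$ is multiplied by $e^y$.

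We have $\|\sqrt{f(\cdot+u)}-\sqrt f\|_2^2\le\mathcal Iu^2/4$, and this squared Hellinger distance is subadditive over independent coordinates. So the squared Hellinger distance between the laws of the two arrays is at most
\[
\sum_{k\le n}k\cdot\frac{\mathcal Iy^2}{4k^2h_n^2}\ =\ \frac{\mathcal Iy^2}{4h_n}.
\]
Hence the total variation distance between $Z_n$ and $e^yZ_n$ is at most $\frac12|y|\sqrt{\mathcal I/h_n}$. Now let $y$ be uniform on $[-\frac12\log B,\frac12\log B]$ and independent of the weights. Then $e^yZ_n$ is exactly Benford. Since $\E|y|=\frac14\log B$ and $h_n\ge\log n$, the result follows.
\end{proof}

We do not know whether the deviation has order $\exp(-c\sqrt n\,(1+o(1)))$ for these weights as well.

\end{document}
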